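# A Pigeonhole Proof of the Adaptive Microchoice Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

A self bounding learning algorithm returns a hypothesis together with a guarantee on its true error. The Adaptive Microchoice bound of Langford and Blum [LB03] provides such a guarantee by counting, at each step, only the choices that the observed data leave plausible. The original proof constructs a second tree of confidence values from the unknown distribution, takes a union bound over that tree, and compares it with the actual run. We replace these three stages with one pigeonhole step, repeated along a single path. We obtain both the realizable and the agnostic theorems, with batch queries and with the original constants.

## 1 Introduction

Many learning algorithms build a hypothesis through a series of decisions, and an Occam-style analysis charges $\ln k$ for a decision among $k$ options. This is wasteful when the data clearly favor a few of the options. Langford and Blum [LB03] showed that an algorithm driven by statistical queries need only pay for the options that nearby answers would have selected, plus a term logarithmic in the number of decisions.

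The difficulty is that this charge is random. A union bound needs confidence levels fixed before the sample is drawn. Here the level at each step depends on the sample, and it also determines which answers count as nearby at the next step. The known solution is to construct a second, nonrandom system of levels and show that it usually dominates the first. Can the bound be proved without that construction?

We show that it can. Suppose the bound fails on a set of samples of probability at least $\delta$. We walk this set down the algorithm's tree, at each node dropping its outliers and keeping the samples that make the most popular choice. The probability of the remaining set never falls below the confidence level computed by any of its members. At a leaf, this means that one fixed hypothesis violates its own tail bound.

Section 2 recalls the tail bounds for one query and one hypothesis. Section 3 defines the Adaptive Microchoice bound and proves it, and Section 4 compares the two proofs.

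Self bounding algorithms, and the idea of examining all answers within twice the tolerance of the observed one, are due to Freund [Fre98]. The theorems proved here are Theorems 4.1 and 4.2 of [LB03]; see also Langford's thesis [Lan02]. Zrnic and Fithian [ZF22] develop a related principle for a single round of selection. Following the largest class down a tree is an old device, familiar from adversary arguments for sorting lower bounds.

## 2 Single Hypothesis Bound Review

Let $P$ be a distribution on $X\times Y$. All probabilities are over a sample $z\sim P^m$. A hypothesis $h:X\to Y$ has true error $E_P(h)$ and empirical error $E(h,z)$. A statistical query [Kea93] is a predicate $\chi:X\times Y\to\{0,1\}$. Its *answer* $\hat P_\chi(z)$ is its average over the sample, and its *true value* $P_\chi$ is its mean under $P$.

The only outside result we use is Hoeffding's inequality [Hoe63]: for $t>0$, each of the events $\hat P_\chi-P_\chi\ge t$ and $P_\chi-\hat P_\chi\ge t$ has probability at most $e^{-2mt^2}$. An answer takes finitely many values, so a deviation greater than $t\ge 0$ is a deviation of at least some fixed $t'>t$. In either direction, its probability is therefore strictly less than $e^{-2mt^2}$. Thus, for fixed $\chi$ and $0<p\le1$,

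$$\Pr\left[|\hat P_\chi(z)-P_\chi|>\alpha(p)\right]<p,\quad\text{for}\quad \alpha(p)=\sqrt{\frac1{2m}\ln\frac2p}. \tag{1}$$

To treat the realizable and agnostic settings together, say that $h$ *fails at level* $p$ on $z$ if

$$E(h,z)=0\ \text{ and }\ E_P(h)>\frac1m\ln\frac1p\qquad\text{(realizable setting),}$$

$$E_P(h)>E(h,z)+\sqrt{\frac1{2m}\ln\frac1p}\qquad\text{(agnostic setting).}$$

In either setting, failure at one level implies failure at every larger level. Also, for fixed $h$ and $0<p\le 1$,

$$\Pr[h\text{ fails at level }p]<p. \tag{2}$$

In the agnostic setting this is Hoeffding's inequality again. In the realizable setting, failure requires $E_P(h)>\frac1m\ln\frac1p$, and then it has probability $(1-E_P(h))^m\le e^{-mE_P(h)}<p$.

### 2.1 A Motivating Example

Suppose an algorithm picks one of $K$ fixed hypotheses and claims the bound at level $\delta/K$. If the claim were wrong with probability at least $\delta$, some one hypothesis would account for probability at least $\delta/K$, contradicting (2).

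This is the usual union bound read backwards. In this direction, however, we only need to count the choices made within the set of samples under consideration. If those samples all give similar answers, each of them can bound that count by looking at the answers near its own. By (1), we can make their answers similar by discarding a fraction of the set.

## 3 The Adaptive Microchoice Bound

### 3.1 Preliminaries and Definitions

We use the model of [LB03], including batch queries. A learning algorithm $A$ is a rooted tree, fixed before the sample is drawn. Each internal node $v$ has finitely many children, a batch of queries $\chi_1,\dots,\chi_q$, and a rule assigning a child to each vector of answers. The batch and its size $q\ge1$ may vary with $v$. On sample $z$, the algorithm starts at the root, which has depth 1, and follows these rules to a leaf. It outputs the hypothesis stored there.

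Along the way it computes a *supply* of confidence $s_v(z)$, equal to $\delta$ at the root. At an internal node $v$ of depth $i$, the choice set $\hat C_v(z)$ consists of the children assigned to answer vectors $(a_1,\dots,a_q)$ in the window

$$|a_j-\hat P_{\chi_j}(z)|\le 2\alpha\!\left(\frac{s_v(z)}{(i+1)q}\right),\qquad j=1,\dots,q. \tag{3}$$

This set includes the child $c$ actually taken, which receives the supply

$$s_c(z)=\frac{i}{i+1}\cdot\frac{s_v(z)}{|\hat C_v(z)|}.$$

If the run makes $d$ choices, with choice sets $\hat C_1,\dots,\hat C_d$, then the factors $i/(i+1)$ telescope and the final supply is

$$\frac{\delta}{d+1}\prod_{i=1}^{d}\frac1{|\hat C_i|}. \tag{4}$$

Call a sample *bad* if the output hypothesis fails on it at level (4). We must show that the bad samples have probability less than $\delta$.

All sets below are measurable, since the tree is countable and the run up to any node depends on finitely many answers.

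### 3.2 Following the Plurality

Call a nonempty event $B$ *heavy at* $v$ if every $z\in B$ reaches $v$ with $s_v(z)\le\Pr[B]$. Supplies are positive, so a heavy event has positive probability.

**Lemma 3.1** *(Plurality Lemma) If $B$ is heavy at an internal node $v$, then some subset of $B$ is heavy at a child of $v$.*

**Proof.** Let $v$ have depth $i$ and $q$ queries. Put $p=\Pr[B]$ and $r=\alpha\big(\frac{p}{(i+1)q}\big)$. Let $G$ consist of the samples in $B$ whose $q$ answers at $v$ are all within $r$ of their true values. By (1), each query removes probability less than $\frac{p}{(i+1)q}$, so $\Pr[G]>\frac{i}{i+1}\,p$.

Let $K$ be the number of children taken by samples in $G$. Any two samples in $G$ have answers within $2r$ of each other. For $z\in G$, the window (3) has radius at least $2r$, because $s_v(z)\le p$ and $\alpha$ is decreasing. Hence $\hat C_v(z)$ contains all $K$ of these children.

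Divide $G$ according to the child taken, and let $B'$ be a most probable part, with child $c$. For every $z\in B'$,

$$s_c(z)\;\le\;\frac{i}{i+1}\cdot\frac pK\;<\;\frac{\Pr[G]}K\;\le\;\Pr[B']. \tag{5}$$

So $B'$ is heavy at $c$. ∎

Now suppose the bad samples have probability at least $\delta$. Then they form an event that is heavy at the root. Apply the lemma repeatedly until a leaf is reached. (Section 3.3 checks termination when the depth is unbounded.) We obtain a set $B$ of bad samples that is heavy at this leaf. Let $h$ be the leaf's hypothesis and let $p=\Pr[B]$. On every sample in $B$, the hypothesis $h$ fails at a level no greater than $p$, and hence at level $p$. By (2), $\Pr[B]<p$, a contradiction.

So the bad samples have probability less than $\delta$. Substituting (4) into the two definitions of failure gives the two theorems. In both, $h=A(z)$, and $d,\hat C_1,\dots,\hat C_d$ come from the run on $z$.

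**Theorem 3.2** *(Realizable Adaptive Microchoice Theorem [LB03]) For every $P$ and every $\delta\in(0,1)$,*

$$\Pr_{z\sim P^m}\left[E(h,z)=0\ \text{ and }\ E_P(h)>\epsilon\right]<\delta,$$

$$\textit{for}\quad \epsilon=\frac1m\left(\ln\frac1\delta+\ln(d+1)+\sum_{i=1}^{d}\ln|\hat C_i|\right).$$

*In particular, if the output of $A$ is always consistent with the sample, then $\Pr[E_P(h)>\epsilon]<\delta$.*

**Theorem 3.3** *(Agnostic Adaptive Microchoice Theorem [LB03]) For every $P$ and every $\delta\in(0,1)$,*

$$\Pr_{z\sim P^m}\left[E_P(h)>E(h,z)+\epsilon\right]<\delta,$$

$$\textit{for}\quad \epsilon=\sqrt{\frac1{2m}\left(\ln\frac1\delta+\ln(d+1)+\sum_{i=1}^{d}\ln|\hat C_i|\right)}.$$

### 3.3 Allowing Unbounded Depth and Other Variations

*Unbounded depth.* Every run ends at a leaf, but the lengths of the runs need not have a common bound. In that case, after the first use of the lemma, keep only the samples in $B'$ that make at most $D$ choices. As $D$ grows, their probability tends to $\Pr[B']$. By the strict inequality in (5), it exceeds $\frac{i}{i+1}\cdot\frac pK$ for some finite $D$, and the restricted set is then still heavy. All later sets are nonempty subsets of this one, so a leaf is reached within $D$ steps.

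*Randomized algorithms.* If $A$ uses coins independent of the sample, apply the theorems to the tree obtained by fixing the coins, and then average.

*Other divisions of confidence.* Section 4.6 of [LB03] allows a node to spend any predetermined fraction $\eta_v\in(0,1)$ of its supply on its queries. The same proof applies with $\eta_v$ in place of $\frac1{i+1}$ and $1-\eta_v$ in place of $\frac i{i+1}$. The term $\ln(d+1)$ becomes the sum of $\ln\frac1{1-\eta_v}$ over the internal nodes visited.

## 4 Comparison with Langford and Blum's Work

The proof in [LB03], which is the only earlier argument for these theorems that we know, has three stages.

1. It recursively defines a *true* query tree from $P$, with its own supplies, tolerances and pruned choice sets.
2. It takes a weighted union bound over all queries and all hypotheses in that tree.
3. It shows by induction that, outside the resulting exceptional event, the actual run stays in the true tree and its supply never exceeds the true supply.

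The one-round theorem of Zrnic and Fithian [ZF22, Theorem 1] has the same plan. It places a fixed set of targets, defined from the unknown distribution, between the selected targets and a set computed from the data.

The true tree is there to provide nonrandom levels at which (1) and (2) can be applied. Our observation is that $\Pr[B]$ is already such a level. There is then no second tree to define, no allocation of confidence to sum over a tree, and no need to show that a run stays inside a pruned tree. The one remaining induction involves only the algorithm's own supply and the probability of an event. We apply (1) only to the queries on one path, and (2) only to one hypothesis. The weighted Occam bound [BEHW87, McA98] is not needed.

Two ingredients are shared with the earlier work, and both are built into the definition (3). One is Freund's use of the triangle inequality with a doubled tolerance. The other is Langford and Blum's observation that a smaller supply gives a wider window. They use these facts to compare a sample with the true tree, while we use them to compare bad samples with each other.

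## 5 Conclusion

The Adaptive Microchoice bound follows from one invariant: a set of samples can be led down the tree so that its probability is always at least the supply of each of its members. Each term of the bound has a direct meaning in this walk. The term $\ln\frac1\delta$ accounts for the initial probability of the set, $\ln(d+1)$ for the discarded outliers, and $\ln|\hat C_i|$ for the $i$-th plurality vote.

The argument uses independence of the examples only through (1) and (2), so other monotone tail bounds can be substituted for them. It does rely on finite choice sets, and it does not address the question in [LB03] of a natural bound for continuous choices.
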